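# ADAPTIVE ERROR ESTIMATES FOR VARIATIONAL REGULARIZATION BY NESTED SUBLEVEL SETS WITH GENERAL NOISE IN DATA AND OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inverse problems with inexact data and an inexact forward operator under a variational source condition. The general error bound of Hohage and Werner for Tikhonov regularization restricts the growth of the noise functional, and optimizing it requires knowledge of the source condition. We analyze a method that passes alternately to sublevel sets of a data fidelity term and of the penalty. Given bounds on the noise functional and a crude initial error bound, it attains their estimate, up to a constant and a prescribed tolerance, for the best regularization parameter and the best of finitely many operator approximations. It needs neither the source condition nor a stopping rule. It also works beyond the growth restriction, where Tikhonov regularization can lose a power of the noise level for every parameter choice. In the abstract setting, the two constants in our bound are optimal in the limit of slowly shrinking scales. We apply the result to grid samples with independent symmetric noise of finite variance and a small fraction of arbitrary outliers.

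**Key words.** inverse problem, variational regularization, adaptation, operator noise, impulsive noise

**AMS subject classifications.** 65J20, 47J06, 62G35

## 1. Introduction.

Let $F:D\subset\mathcal X\to\mathcal Y$ be a possibly nonlinear operator between normed spaces. We wish to recover $u^\dagger\in D$ from noisy observations $g^{\rm obs}$ of $g^\dagger:=F(u^\dagger)$, using approximations $F_h$ of $F$ indexed by a finite set $H$. Data and operator enter through data fidelity terms $S_h(u):=\mathcal S_h(F_h(u);g^{\rm obs})$. For a penalty $\mathcal R$, the Tikhonov estimator is

$$\hat u_\alpha\in\operatorname*{argmin}_{u\in D}\Big[\frac1\alpha S_h(u)+\mathcal R(u)\Big].\tag{1.1}$$

Hohage and Werner [10, Theorem 3.1] bound a general loss $\ell(\hat u_\alpha)$ under three conditions:

(A) a variational source condition with index function $\varphi$;

(B) a bound on the noise functional $\mathrm{err}_h$, which compares $S_h$ with a noise-free fidelity term $T$;

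(C) a smoothing property of $F$.

As shown in Lemma 2.2, conditions (B) and (C) imply

$$\mathrm{err}_h(u)\le\tfrac12T(u)+\eta_0+\eta\,\ell(u)^p,\qquad p=\frac{t(1-\theta)\mu}{r(t-\theta\mu)},\tag{1.2}$$

where $t,\theta,\mu,r$ are the exponents of [10]. For $p<1$ their theorem states that

$$\ell(\hat u_\alpha)\le C\Big[\frac{\eta_0}{\alpha}+\Big(\frac\eta\alpha\Big)^{1/(1-p)}+\varphi_{\rm app}(2\alpha)\Big].\tag{1.3}$$

For $p=1$ the middle term is replaced by the constraint $\alpha\ge C\eta$. The case $p>1$ is not covered. It arises for least squares with operator errors ($t=\mu=2$) when the loss is a norm ($r=1$), as is usual for $l^1$-type penalties. Moreover, the best $\alpha$ and $h$ in (1.3) depend on the unknown $\varphi$. A-posteriori rules are listed as an open topic in [10, Section 7].

We remove both limitations. Suppose that $\mathrm{err}_h\le\lambda T+\psi_h(\ell)$ with $\lambda<1$ and known nondecreasing functions $\psi_h$, and let $\psi:=\min_h\psi_h$. Our method runs through scales $\varepsilon_k=q^k\varepsilon_0$, $k\le K$, starting from a set on which the loss is at most $\varepsilon_0$. Under (A), its output satisfies (Theorem 3.3)

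$$\ell(\hat u)\le\max\{\varepsilon_K,e\},\qquad e:=\sup\Big\{\varepsilon\in(0,\varepsilon_0]:\ \varepsilon\le\frac2q\,\varphi\Big(\frac{2\psi(\varepsilon)}{1-\lambda}\Big)\Big\}.\tag{1.4}$$

This improves on (1.3) in four respects.

- The method does not use $\varphi$. Nevertheless, for $p\le1$, the number $e$ is at most a constant times the infimum of the bound in [10] over $\alpha$ and $h$ (Corollary 3.4).
- No growth condition is imposed on $\psi_h$. For every $p>1$ there are problems on which (1.1) has a strictly worse rate for all choices of $\alpha$ (Theorem 4.3).
- The minimum over $h$ is taken at each scale separately. This can beat the worst-case error achievable with any single approximation (Remark 4.2).
- For $\lambda=0$, no method satisfies (1.4) on all problems with $2/q$, or the factor $2$ in front of $\psi$, replaced by a number below $2$ (Theorem 4.1).

The output is in general not a minimizer of (1.1). The functions $\psi_h$ contain the noise levels and the constants in (C), and these must be known for (1.4). Without them we still recover (1.3), as explained in Remark 3.5. Boundedness of $D$ is not needed if $\varepsilon_0$ exceeds the error bound for one of the approximations (Lemma 3.2).

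We now turn to earlier work. For deterministic data errors, discrepancy and balancing principles under variational source conditions are analyzed in [9], and a joint choice of $\alpha$ and the discretization in [1]. Perturbed operators are treated in [17], and with a discrepancy principle under the classical source condition in [3]. For random noise, the balancing principle of Lepskiĭ [15] is applied to Tikhonov regularization in [19]. There the loss must dominate a power of a norm, and the error is bounded in that norm. Adaptation without logarithmic loss is known for linear filter methods and mildly ill-posed problems in Gaussian noise [16]. The rule of Chichignoud and Loustau [4] compares empirical risks rather than estimators and controls an excess risk. We know of no adaptive result that covers arbitrary losses, arbitrary growth of $\psi_h$, and only the one-sided noise bound of [10].

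Several ingredients are borrowed. Localization by nested sets of near-minimizers goes back at least to Koltchinskii [14]. Juditsky and Nesterov [11] adapt to unknown parameters by using shrinking stages in which late stages cannot undo early ones. Minimizing the penalty over a sublevel set of the fidelity term is the residual method [7]. The pairwise comparisons in Lemma 3.2 are in the spirit of [2].

Section 2 fixes the assumptions, and Section 3 contains the method and the main theorems. Section 4 treats optimality, Section 5 treats sampled data with outliers, and Section 6 concludes.

## 2. Assumptions and preparations.

**2.1. The approximation error.** Let $\ell(\cdot,\cdot)\ge0$ be a loss function and $\mathcal T(\cdot\,;\cdot)\ge0$ a noise-free data fidelity functional, both vanishing on the diagonal. Neither needs to be symmetric or to satisfy a triangle inequality. We write

$$\ell(u):=\ell(u,u^\dagger),\qquad T(u):=\mathcal T(F(u);g^\dagger),\qquad \Delta G(u):=G(u)-G(u^\dagger),$$

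where $G$ is any functional on $D$. We take $\ell$, $T$, $\mathcal R$ and $S_h$ to be finite on $D$. In the setting of [10] this amounts to discarding the points where the Tikhonov functional is infinite. Suprema and maxima over empty sets are $0$.

**ASSUMPTION A.** *There is a continuous increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that*

$$\ell(u)\le\Delta\mathcal R(u)+\varphi(T(u))\qquad\text{for all }u\in D.\tag{2.1}$$

Conditions of this type originate in [8]. Following [6], we set $\varphi_{\rm app}(\alpha):=\sup_{\tau\ge0}[\varphi(\tau)-\tau/\alpha]$, so that

$$\varphi(\tau)\le\varphi_{\rm app}(2\alpha)+\frac{\tau}{2\alpha}\qquad\text{for all }\tau\ge0,\ \alpha>0.\tag{2.2}$$

**2.2. Local bounds on errors in data and operator.** The effective noise level functional of [10] is $\mathrm{err}_h:=T-\Delta S_h$.

**ASSUMPTION B.** *There are $\lambda\in[0,1)$ and nondecreasing functions $\psi_h:[0,\infty)\to[0,\infty)$ such that*

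$$\mathrm{err}_h(u)\le\lambda T(u)+\psi_h(\ell(u))\qquad\text{for all }u\in D,\ h\in H.\tag{2.3}$$

Our first theorem needs only the following local property.

**DEFINITION 2.1.** *A data fidelity term $S$ is $(\varepsilon,\delta,\tau)$-admissible if every $u\in D$ with $\ell(u)\le\varepsilon$ satisfies*

$$\Delta S(u)\ge-\delta\qquad\text{and}\qquad\big(\Delta S(u)\le\delta\ \Rightarrow\ T(u)\le\tau\big).$$

Inequality (2.3) is equivalent to

$$\Delta S_h(u)\ge(1-\lambda)T(u)-\psi_h(\ell(u)).\tag{2.4}$$

Hence it makes $S_h$ an $(\varepsilon,\delta,2\delta/(1-\lambda))$-admissible term whenever $\delta\ge\psi_h(\varepsilon)$.

**2.3. Smoothing properties of $F$.** The next lemma shows that the hypotheses of Theorems 3.1 and 3.4 in [10] are special cases of Assumption B.

**LEMMA 2.2.** *Write $g=F(u)-g^\dagger$. Suppose that, for all $u\in D$,*

$$\mathrm{err}_h(u)\le\eta_0+\eta_1\|g\|_{\mathcal Y_{\rm d}}^\mu,\qquad\|g\|_{\mathcal Y}\le C_{\mathcal T}T(u)^{1/t}.$$

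*(a) If $\|g\|_{\mathcal Y_{\rm d}}\le C_\theta\|g\|_{\mathcal Y}^\theta\,\ell(u)^{(1-\theta)/r}$ and $w:=\theta\mu/t<1$, then (1.2) holds with $\eta=(2^wC_\theta^\mu C_{\mathcal T}^{\theta\mu}\eta_1)^{1/(1-w)}$.*

*(b) If $t=\mu=1$ and $\|g\|_{\mathcal Y_{\rm d}}\le\gamma\,\ell(u)^{1/r}+(4C_{\mathcal T}\eta_1)^{-1}\|g\|_{\mathcal Y}$, then the inequality in (1.2) holds with $p=1/r$ and $\eta=\eta_1\gamma$.*

*Proof.* In case (a) we have $\mathrm{err}_h\le\eta_0+(T/2)^w(\eta\,\ell^p)^{1-w}$. The weighted arithmetic-geometric mean inequality gives the claim. In case (b), substitution gives $\mathrm{err}_h\le\eta_0+\eta_1\gamma\,\ell^{1/r}+T/4$. ∎

## 3. Error bounds.

Fix $\varepsilon_0>0$, $q\in(0,1)$ and $K\in\mathbb N$, and put $\varepsilon_k:=q^k\varepsilon_0$. We call $E_0\subset D$ a *starting set* if $u^\dagger\in E_0$ and $\ell\le\varepsilon_0$ on $E_0$. For $k=0,\dots,K-1$ choose a data fidelity term $S_k$ and a threshold $\delta_k\ge0$, and define

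$$\begin{aligned}C_k&:=\{u\in E_k:\ S_k(u)\le\textstyle\inf_{E_k}S_k+\delta_k\},\\ E_{k+1}&:=\{u\in C_k:\ \mathcal R(u)\le\textstyle\inf_{C_k}\mathcal R+\varepsilon_{k+1}/2\}.\end{aligned}\tag{3.1}$$

The estimator $\hat u$ is any element of the last nonempty set among $E_0\supset E_1\supset\dots\supset E_K$. If $E_0$, $\mathcal R$ and all $S_k$ are convex, each stage consists of two convex programs. The infima need not be attained.

Our first main theorem holds for each realization of the noise and for arbitrary thresholds. It separates the effect of the noise from that of the source condition.

**THEOREM 3.1.** *Suppose that Assumption A holds and that $E_0$ is a starting set. For arbitrary $\tau_0,\dots,\tau_{K-1}\ge0$ let*

$$\begin{aligned}e_{\rm noi}&:=\max\{\varepsilon_k:\ k<K,\ S_k\text{ is not }(\varepsilon_k,\delta_k,\tau_k)\text{-admissible}\},\\ e_{\rm app}&:=\max\{\varepsilon_k:\ k<K,\ 2\varphi(\tau_k)>\varepsilon_{k+1}\}.\end{aligned}$$

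*Then $\ell(\hat u)\le\max\{\varepsilon_K,e_{\rm noi},e_{\rm app}\}$.*

*Proof.* Define $k_*$ by $\varepsilon_{k_*}=\max\{\varepsilon_K,e_{\rm noi},e_{\rm app}\}$. We prove by induction that, for $k\le k_*$,

$$u^\dagger\in E_k\qquad\text{and}\qquad\ell\le\varepsilon_k\ \text{ on }E_k.\tag{3.2}$$

This holds for $k=0$. Suppose that it holds for some $k<k_*$. Then $S_k$ is $(\varepsilon_k,\delta_k,\tau_k)$-admissible and $\varphi(\tau_k)\le\varepsilon_{k+1}/2$.

Admissibility and (3.2) give

$$S_k(u^\dagger)-\delta_k\le\inf_{E_k}S_k\le S_k(u^\dagger).$$

The left inequality shows that $u^\dagger\in C_k$. The right one shows that $\Delta S_k\le\delta_k$ on $C_k$, and therefore $T\le\tau_k$ on $C_k$. By (2.1),

$$0\le\ell(u)\le\Delta\mathcal R(u)+\varepsilon_{k+1}/2\qquad\text{for all }u\in C_k.\tag{3.3}$$

Together with $u^\dagger\in C_k$, this yields

$$\mathcal R(u^\dagger)-\varepsilon_{k+1}/2\le\inf_{C_k}\mathcal R\le\mathcal R(u^\dagger).$$

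The left inequality shows that $u^\dagger\in E_{k+1}$. The right one shows that $\Delta\mathcal R\le\varepsilon_{k+1}/2$ on $E_{k+1}$, so (3.3) gives $\ell\le\varepsilon_{k+1}$ there. This proves (3.2).

In particular, $E_{k_*}$ is nonempty. Since the sets are nested, $\hat u\in E_{k_*}$. ∎

After stage $k_*$ the exact solution may be discarded. This does no harm, because all later sets lie in $E_{k_*}$. For this reason no stopping rule is needed.

If $\ell\le\varepsilon_0$ on $D$, we take $E_0=D$. Otherwise a starting set can be constructed from the data.

**LEMMA 3.2.** *Suppose that Assumptions A and B hold and that, for some $h\in H$,*

$$\omega(\varepsilon):=\varphi\Big(\frac{2\psi_h(\varepsilon)}{1-\lambda}\Big)<\frac\varepsilon2\qquad\text{for all }\varepsilon\ge\varepsilon_0.\tag{3.4}$$

*Let $C$ be the set of all $u\in D$ such that*

$$S_h(u)\le S_h(v)+\psi_h\big(\max\{\varepsilon_0,\,2\mathcal R(v)-2\mathcal R(u)\}\big)\qquad\text{for all }v\in D.\tag{3.5}$$

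*Then $E_0:=\{u\in C:\mathcal R(u)\le\inf_C\mathcal R+\varepsilon_0/2\}$ is a starting set.*

*Proof.* We first show that $u^\dagger\in C$. Otherwise there is $v$ with $\Delta S_h(v)<-\psi_h(m)$, where $m:=\max\{\varepsilon_0,2\Delta\mathcal R(v)\}$. By (2.4),

$$\psi_h(\ell(v))>\psi_h(m)+(1-\lambda)T(v).$$

Hence $\ell(v)>m\ge\varepsilon_0$ and $\varphi(T(v))\le\omega(\ell(v))<\ell(v)/2$. Now (2.1) gives $\ell(v)<m/2+\ell(v)/2<\ell(v)$, a contradiction.

Next let $u\in C$ and put $m:=\max\{\varepsilon_0,-2\Delta\mathcal R(u),\ell(u)\}$. Taking $v=u^\dagger$ in (3.5) and using (2.4), we obtain $(1-\lambda)T(u)\le2\psi_h(m)$. By (2.1) and (3.4),

$$\ell(u)-\Delta\mathcal R(u)<m/2.$$

Since $\ell\ge0$, we have $-2\Delta\mathcal R(u)<m$, and so $m=\max\{\varepsilon_0,\ell(u)\}$. Thus $\Delta\mathcal R(u)>-\varepsilon_0/2$ if $\ell(u)\le\varepsilon_0$, and $\Delta\mathcal R(u)>\ell(u)/2>\varepsilon_0/2$ otherwise.

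It follows that $\mathcal R(u^\dagger)-\varepsilon_0/2\le\inf_C\mathcal R\le\mathcal R(u^\dagger)$. Therefore $u^\dagger\in E_0$. Also $\Delta\mathcal R\le\varepsilon_0/2$ on $E_0$, which excludes $\ell>\varepsilon_0$ there. ∎

The second main theorem is the adaptive bound announced in the introduction.

**THEOREM 3.3.** *Suppose that Assumptions A and B hold and that $E_0$ is a starting set. Let $\psi:=\min_h\psi_h$. Choose $h_k$ with $\psi_{h_k}(\varepsilon_k)=\psi(\varepsilon_k)$, and run (3.1) with $S_k:=S_{h_k}$ and $\delta_k:=\psi(\varepsilon_k)$. Then (1.4) holds.*

*Proof.* Put $\tau_k:=2\delta_k/(1-\lambda)$. By (2.4), every $S_k$ is $(\varepsilon_k,\delta_k,\tau_k)$-admissible, so $e_{\rm noi}=0$. If $2\varphi(\tau_k)>q\varepsilon_k$, then $\varepsilon_k$ belongs to the set defining $e$. Hence $e_{\rm app}\le e$, and Theorem 3.1 applies. ∎

**COROLLARY 3.4.** *In Theorem 3.3 let $q=\lambda=1/2$, and let $h\in H$ be any index with $\psi_h(\varepsilon)=\eta_0+\eta\varepsilon^p$.*

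*(a) If $p<1$, then*

$$e\le\inf_{\alpha>0}\Big[\frac{16\eta_0}\alpha+\Big(\frac{16\eta}\alpha\Big)^{1/(1-p)}+8\varphi_{\rm app}(2\alpha)\Big].$$

*If $p=1$, the same holds without the middle term and with the infimum restricted to $\alpha\ge16\eta$.*

*(b) If $\varphi(\tau)=\varrho\tau^\nu$ and $p\nu<1$, then*

$$e\le\max\Big\{4\varrho(8\eta_0)^\nu,\ \big(4\varrho(8\eta)^\nu\big)^{1/(1-p\nu)}\Big\}.$$

*(c) If $\varphi(\tau)=\varrho\tau^\nu$, $p\nu\ge1$ and $4\varrho(8\eta)^\nu\varepsilon_0^{p\nu-1}<1$, then $e\le4\varrho(8\eta_0)^\nu$.*

*In cases (a) and (b), condition (3.4) holds whenever $\varepsilon_0$ exceeds the stated bound.*

*Proof.* Let $\varepsilon>0$ satisfy $\varepsilon\le4\varphi(4\psi_h(\varepsilon))$. This covers every $\varepsilon$ in the set defining $e$, and every $\varepsilon$ violating the inequality in (3.4). So it suffices to bound such $\varepsilon$.

(a) By (2.2),

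$$\varepsilon\le4\varphi_{\rm app}(2\alpha)+8\eta_0/\alpha+8\eta\varepsilon^p/\alpha.$$

If the last term is at most $\varepsilon/2$, then $\varepsilon\le8\varphi_{\rm app}(2\alpha)+16\eta_0/\alpha$. Otherwise $\varepsilon^{1-p}<16\eta/\alpha$, which is impossible for $p=1$ and $\alpha\ge16\eta$.

(b), (c) We have $\varepsilon\le4\varrho\max\{8\eta_0,8\eta\varepsilon^p\}^\nu$. Solving for $\varepsilon$ gives (b). In case (c), the alternative $\varepsilon\le4\varrho(8\eta\varepsilon^p)^\nu$ is impossible for $\varepsilon\le\varepsilon_0$. ∎

By Lemma 2.2, part (a) gives the bounds of Theorems 3.1 and 3.4 in [10], up to constants, simultaneously for all $\alpha$ and $h$. Parts (b) and (c) include $p>1$.

**REMARK 3.5.** In [10] the levels $\eta_0$ and $\eta$ may be random and unknown. This case corresponds to linear thresholds. Assume (1.2) with $p<1$, and choose $q=1/2$, $S_k=S_h$, $\delta_k=\alpha\varepsilon_k/16$ and $\tau_k=4\delta_k$. Admissibility holds if $\eta_0+\eta\varepsilon_k^p\le\delta_k$, and (2.2) gives $2\varphi(\tau_k)\le2\varphi_{\rm app}(2\alpha)+\varepsilon_k/4$. For any starting set, Theorem 3.1 therefore yields

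$$\ell(\hat u)\le\max\Big\{\varepsilon_K,\ \frac{32\eta_0}\alpha,\ \Big(\frac{32\eta}\alpha\Big)^{1/(1-p)},\ 8\varphi_{\rm app}(2\alpha)\Big\}$$

for every realization of the noise.

## 4. Optimality of the error bounds.

**4.1. Lower bounds for arbitrary methods.** In this subsection a *problem* consists of $D,F,\mathcal T,\ell,\mathcal R$, one fidelity term $S$, and a nondecreasing function $\psi$, with $\ell(\cdot,\cdot)\le\varepsilon_0$ on $D\times D$. A *rule* is any map that selects a point of $D$ from all this information. A pair $(u^\dagger,\varphi)$ is *compatible* with the problem if Assumptions A and B hold with $\lambda=0$.

**THEOREM 4.1.** *(a) Let $\varphi$, $\psi$ and $\varepsilon\in(0,\varepsilon_0]$ satisfy $\varepsilon\le\varphi(\psi(\varepsilon))$. Then there is a problem with this $\psi$ on which every rule has loss $\varepsilon$ for some $u^\dagger$ such that $(u^\dagger,\varphi)$ is compatible.*

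*(b) Let $c_1,c_2>0$ with $\min\{c_1,c_2\}<2$, and let $\varepsilon_0=1$. Then there are a problem and $c>0$ such that every rule satisfies*

$$\ell(\hat u)\ge c+\sup\{\varepsilon\in(0,1]:\ \varepsilon\le c_1\varphi(c_2\psi(\varepsilon))\}$$

*for some compatible pair $(u^\dagger,\varphi)$.*

*Proof.* Let $D=\{u_1,u_2\}\subset\mathbb R$ and let $F$ be the identity. We are free to prescribe the positive numbers

$$\ell_1=\ell(u_2,u_1),\quad\ell_2=\ell(u_1,u_2),\quad T_1=\mathcal T(u_2;u_1),\quad T_2=\mathcal T(u_1;u_2),$$

and the real numbers $d_S=S(u_2)-S(u_1)$ and $d_R=\mathcal R(u_2)-\mathcal R(u_1)$. Both $(u_1,\varphi_1)$ and $(u_2,\varphi_2)$ are compatible if

$$\begin{aligned}d_S&\ge T_1-\psi(\ell_1),&\qquad\ell_1&\le d_R+\varphi_1(T_1),\\-d_S&\ge T_2-\psi(\ell_2),&\qquad\ell_2&\le-d_R+\varphi_2(T_2).\end{aligned}\tag{4.1}$$

Every rule then has loss $\ell_1$ for the first pair or loss $\ell_2$ for the second.

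(a) Take $\ell_i=\varepsilon$, $T_i=\psi(\varepsilon)$, $\varphi_i=\varphi$ and $d_S=d_R=0$.

(b) Suppose that $c_1<2$. Choose $\varrho\in(1/2,1]$ and $\nu>0$ with $c_1\varrho(2c_2)^\nu<1$. Take

$$\varphi_i(\tau)=\varrho\tau^\nu,\quad\psi(\varepsilon)=2\varepsilon^{1/\nu},\quad T_i=1,\quad d_S=-1,\quad d_R=\tfrac12,\quad\ell_1=1,\quad\ell_2=\varrho-\tfrac12.$$

Then (4.1) holds. The supremum is $0$, because $c_1\varphi_i(c_2\psi(\varepsilon))<\varepsilon$ for all $\varepsilon>0$.

Suppose that $c_2<2$. Choose $T_1\in(c_2,2)$ and take

$$T_2=2-T_1,\quad\psi\equiv1,\quad d_S=T_1-1,\quad d_R=-1,\quad\ell_i=1,$$

with $\varphi_1(\tau)=2(\tau/T_1)^m$ and $\varphi_2(\tau)=\tau/m$. Again (4.1) holds. The suprema are at most $c_1\varphi_i(c_2)$, which is below $1/2$ for large $m$. ∎

For $\lambda=0$, Theorem 3.3 attains $c_2=2$ and every $c_1>2$, up to the arbitrarily small tolerance $\varepsilon_K$.

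Part (a) applies to $\varphi(\tau)=\varrho\tau^\nu$ and $\psi(\varepsilon)=\eta_0+\eta\varepsilon^p$ with $\varepsilon=\varrho\eta_0^\nu$ and, if $p\nu<1$, with $\varepsilon=(\varrho\eta^\nu)^{1/(1-p\nu)}$, provided these lie in $(0,\varepsilon_0]$. So the rates in Corollary 3.4(b) and (c) are optimal under Assumptions A and B, even for rules that know $\varphi$.

**REMARK 4.2.** Let $\varphi(\tau)=\sqrt\tau$, $\varepsilon_0=1$, $\lambda=0$ and $q=1/2$. Consider a coarse approximation with $\psi_1\equiv\eta_0\in(0,2^{-10})$ and a locally accurate one with $\psi_2(\varepsilon)=\varepsilon^4$. By Theorem 4.1(a), the worst-case loss of any rule is at least $\sqrt{\eta_0}$ with the first alone, and $1$ with the second alone. With both, the set defining $e$ requires $1/(4\sqrt2)\le\varepsilon\le4\sqrt{2\eta_0}$ and is empty. Hence $\ell(\hat u)\le\varepsilon_K$ for every $K$.

**4.2. Tikhonov regularization for $p>1$.** The next result shows that the change of estimator cannot be avoided in general.

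**THEOREM 4.3.** *Let $p>1$ and $\nu\in(0,1/2)$. There are a linear operator $F$ on a bounded convex set and an element $u^\dagger$ satisfying Assumption A with an $l^1$ penalty, the $l^1$ norm as loss, and $\varphi(\tau)=\varrho\tau^\nu$, such that the following holds.*

*For every $\eta\in(0,1]$ there are data and an approximation $F_\eta$ whose least squares fidelity term satisfies the hypotheses of Lemma 2.2(a) with*

$$\eta_0=0,\quad\eta_1=2\eta,\quad\mu=p,\quad\theta=0,\quad r=1,\quad t=2,\quad C_\theta=C_{\mathcal T}=1,$$

*while every minimizer of (1.1), for every $\alpha>0$, satisfies*

$$\ell(\hat u_\alpha)\ge\tfrac1{16}\,\eta^{\nu/(1-\nu)}.$$

For these problems Corollary 3.4 gives the faster rate $e=O(\eta^{\nu/(1-p\nu)})$ if $p\nu<1$. If $p\nu\ge1$, it gives $e=0$ for small $\eta$.

*Proof.* Define $w>0$ by $\nu=1/(2+2w)$. Let $\mathcal X=l^1\times l^1$ and $\mathcal Y=l^2\times l^2\times\mathbb R$, with sequences indexed by $i\ge1$. Put

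$$D=\{(x,y):\|x\|_1\le1,\ \|y\|_1\le1\},\qquad F(x,y)=\big((2^{-wi}x_i)_i,\,(2^{-i}y_i)_i,\,0\big).$$

Let $u^\dagger=((2^{-i})_i,0)$, $\mathcal R(u)=\|u\|_1$, $\ell(u)=\|u-u^\dagger\|_1$ and $T(u)=\|F(u)-g^\dagger\|_{\mathcal Y}^2$.

For real $a,b$ we have $|a-b|\le|a|-|b|+2\min\{|a-b|,|b|\}$. Summing over all coordinates and using the Cauchy–Schwarz inequality on the first $n$ coordinates of $x$, we get

$$\ell(u)\le\Delta\mathcal R(u)+C_w2^{wn}\sqrt{T(u)}+2^{1-n}\qquad\text{for all }n\ge0.$$

Optimizing over $n$ gives (2.1) with $\varphi(\tau)=\varrho\tau^\nu$.

Choose $m$ with $4^{-m}\le\eta/4$, and set

$$F_\eta(x,y)=F(x,y)+(0,0,\sqrt\eta\,|y_m|^p),\qquad g^{\rm obs}=g^\dagger+(0,0,\sqrt\eta).$$

Then $S(u)=\|F_\eta(u)-g^{\rm obs}\|_{\mathcal Y}^2=T(u)+\eta(1-|y_m|^p)^2$. Consequently

$$\mathrm{err}(u)\le2\eta|y_m|^p\le2\eta\,\ell(u)^p.$$

The hypotheses of Lemma 2.2(a) now hold for $\mathcal Y_{\rm d}=F(\mathcal X)$ with the norm $\|F(u)\|_{\mathcal Y_{\rm d}}:=\|u\|_1$.

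The functional $S+\alpha\mathcal R$ is the sum of a function of $x$ and a function of $y$. The first has the unique minimizer $\hat x_i=(2^{-i}-\alpha4^{wi}/2)_+$. If $\alpha\ge\eta/4$, then $\hat x_i=0$ for the smallest $i$ with $2^{-(2w+1)i}\le\eta/8$. For this $i$,

$$\ell(\hat u_\alpha)\ge2^{-i}\ge\tfrac12(\eta/8)^{1/(2w+1)}\ge\tfrac1{16}\eta^{\nu/(1-\nu)}.$$

If $\alpha<\eta/4$, the function of $y$ takes the value $4^{-m}+\alpha\le\eta/2$ at the $m$th unit vector. Every minimizer therefore satisfies $(1-|\hat y_m|^p)^2\le1/2$. Hence $\ell(\hat u_\alpha)\ge|\hat y_m|\ge1-2^{-1/2}>1/4$. ∎

The approximation $F_\eta$ is nonlinear. We do not claim such a failure for convex Tikhonov functionals.

## 5. Sampled data with random and impulsive noise.

Remarks 5.3 and 6.4 in [10] leave open how to exploit independence of the noise in sampled data, in particular with a Huber fidelity term. The Huber term is quadratic only for small residuals, so the local form of Theorem 3.1 is well suited to it.

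Let $x_1,\dots,x_n$, with $n=m^d$, be the uniform grid on the torus $\mathbb T^d$. Let $a>d/2$, $b:=a/d$ and $T(u)=\|F(u)-g^\dagger\|_{L^2}^2$. We assume that $F(D)\subset H^a(\mathbb T^d)$ and that, for some $L,r>0$,

$$\|F(u)-g^\dagger\|_{H^a}\le L\,\ell(u)^{1/r}\qquad\text{for all }u\in D.\tag{5.1}$$

**ASSUMPTION IN.** *The data satisfy $g_i^{\rm obs}=g^\dagger(x_i)+\xi_i$ for all $i$ outside a set $O$ with $|O|\le\kappa n$. The $\xi_i$, $1\le i\le n$, are independent and symmetric with $\mathbb E\xi_i^2\le\sigma^2$. The set $O$ and the data on it are arbitrary and may depend on $\xi$.*

Let $H_\beta(v)=v^2$ for $|v|\le\beta$ and $H_\beta(v)=2\beta|v|-\beta^2$ otherwise. We use the fidelity terms

$$S^\beta(u):=\frac1n\sum_{i=1}^nH_\beta\big(g_i^{\rm obs}-F(u)(x_i)\big).$$

For real $N\ge1$ put $|g|_N^2:=\|g\|_{L^2}^2+N^{-2b}\|g\|_{H^a}^2$, and let $\|g\|_n^2:=n^{-1}\sum_ig(x_i)^2$. There is a constant $C_0=C_0(a,d)$ such that

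$$\|g\|_\infty\le C_0\sqrt N|g|_N,\qquad\big|\|g\|_n-\|g\|_{L^2}\big|\le C_0n^{-b}\|g\|_{H^a},\qquad|g^2|_N\le C_0\|g\|_\infty|g|_N.\tag{5.2}$$

The first inequality is the Cauchy–Schwarz inequality for the Fourier series. The second follows from the standard $L^2$ error bound for trigonometric interpolation and the discrete Parseval identity. The third follows from the product estimate $\|g^2\|_{H^a}\le C\|g\|_\infty\|g\|_{H^a}$; see [12].

Fix a confidence parameter $z\ge1$, and set $\bar\kappa:=\kappa+z/n$ and $\bar\sigma^2:=\sigma^2(1/n+\bar\kappa^2)$. For a constant $A\ge1$ with $\sqrt A\,\bar\kappa\le1$, define

$$\Theta(\varepsilon):=\min_{1\le N\le1/(\sqrt A\bar\kappa)}\Big[\frac{\sigma^2z}n+\bar\sigma^2N+N^{-2b}L^2\varepsilon^{2/r}\Big].$$

Let $N(\varepsilon)$ be a minimizer, and put $\beta(\varepsilon):=4\sigma+3C_0\sqrt{A\,N(\varepsilon)\Theta(\varepsilon)}$.

**LEMMA 5.1.** *There is $A=A(a,d)\ge1$ with the following property. Suppose that (5.1) and Assumption IN hold and that $\sqrt A\,\bar\kappa\le1$. Then, for each $\varepsilon>0$, the term $S^{\beta(\varepsilon)}$ is $(\varepsilon,A\Theta(\varepsilon)/12,A\Theta(\varepsilon))$-admissible with probability at least $1-2e^{-z}$.*

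*Proof.* We omit the argument $\varepsilon$ and note that $N\le n$. Constants $C$ depend only on $a$ and $d$, and not on $A$. On the ball $\mathcal B:=\{g:\|g\|_{H^a}\le L\varepsilon^{1/r}\}$ define

$$s(g):=\frac1n\sum_i\Big[H_\beta\big(g_i^{\rm obs}-g^\dagger(x_i)-g(x_i)\big)-H_\beta\big(g_i^{\rm obs}-g^\dagger(x_i)\big)\Big].$$

This function is convex, with $s(0)=0$. If $\ell(u)\le\varepsilon$, then $F(u)-g^\dagger\in\mathcal B$ and $\Delta S^\beta(u)=s(F(u)-g^\dagger)$.

First let $g\in\mathcal B$ satisfy $\|g\|_{L^2}^2\le A\Theta$. Then $|g|_N^2\le\|g\|_{L^2}^2+\Theta$, and (5.2) gives $\|g\|_\infty\le\beta/2$. Let $\zeta_i$ be $\xi_i$ clipped to $[-\beta,\beta]$, and let $\chi_i$ be the indicator of $|\xi_i|\le\beta/2$.

For $i\notin O$, the $i$th summand of $s(g)$ is at least $-2\zeta_ig(x_i)+\chi_ig(x_i)^2$. This holds with equality if $\chi_i=1$, and by convexity otherwise. For $i\in O$, the same bound holds after subtracting $5\beta|g(x_i)|$, because $H_\beta$ is $2\beta$-Lipschitz. Chebyshev's inequality gives $\mathbb E\chi_i\ge1-4\sigma^2/\beta^2\ge3/4$. With $\zeta_i':=\beta(\chi_i-\mathbb E\chi_i)$ we obtain

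$$s(g)\ge\frac34\|g\|_n^2-\frac2n\sum_i\zeta_ig(x_i)+\frac1{n\beta}\sum_i\zeta_i'g(x_i)^2-5\kappa\beta\|g\|_\infty.\tag{5.3}$$

Each of the families $(\zeta_i)$ and $(\zeta_i')$ consists of independent centered variables that are bounded by $\beta$ and have variance at most $4\sigma^2$. Let

$$Z:=\sup_{|f|_N\le1}\frac1n\sum_i\zeta_if(x_i),$$

and define $Z'$ in the same way from $(\zeta_i')$. These are Hilbert norms of sums of independent centered vectors. The first inequality in (5.2) therefore gives $\mathbb EZ^2,\ \mathbb EZ'^2\le4C_0^2\sigma^2N/n$.

We use the following consequence of [13, Theorem 1.1]. Let $Z$ be a countable supremum of sums of independent centered terms, where each term is bounded by $B$ and each sum has variance at most $V$. Then $Z\le2\mathbb EZ+\sqrt{2Vz}+4Bz$ with probability at least $1-e^{-z}$. By separability this applies here, and (5.2) allows $V=C\sigma^2/n$ and $B=C_0\beta\sqrt N/n$. Thus, with probability at least $1-2e^{-z}$,

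$$Z+Z'\le C\big(\sigma\sqrt{(N+z)/n}+\beta\sqrt N\,z/n\big).$$

On this event, (5.2) and (5.3) give

$$s(g)\ge\tfrac38\|g\|_{L^2}^2-C\Theta-C\big(\sigma\sqrt{(N+z)/n}+\beta\sqrt N\,\bar\kappa\big)|g|_N.$$

Since $\sqrt A\,N\bar\kappa\le1$, the expression in parentheses is at most $(5+3C_0)\sqrt\Theta$. Young's inequality yields

$$s(g)\ge\tfrac14\|g\|_{L^2}^2-C_1\Theta\tag{5.4}$$

with $C_1\ge1$ independent of $A$. We now fix $A:=12C_1$.

If $g\in\mathcal B$ and $\|g\|_{L^2}^2>A\Theta$, choose $c\in(0,1)$ with $\|cg\|_{L^2}^2=A\Theta$. Convexity and (5.4) give $s(g)\ge s(cg)/c\ge2C_1\Theta$. This scaling argument is standard in M-estimation [5]. So $s\ge-C_1\Theta$ on $\mathcal B$, and $s(g)\le C_1\Theta$ implies $\|g\|_{L^2}^2\le A\Theta$. ∎

**COROLLARY 5.2.** *Suppose that Assumptions A and IN and (5.1) hold, that $\ell\le\varepsilon_0$ on $D$, and that $\sqrt A\,\bar\kappa\le1$. Run (3.1) with $E_0=D$, $q=1/2$, $S_k=S^{\beta(\varepsilon_k)}$ and $\delta_k=A\Theta(\varepsilon_k)/12$. Then, with probability at least $1-2Ke^{-z}$,*

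$$\ell(\hat u)\le\max\big\{\varepsilon_K,\ \sup\{\varepsilon\in(0,\varepsilon_0]:\varepsilon\le4\varphi(A\Theta(\varepsilon))\}\big\}.$$

*If $\varphi(\tau)=\varrho\tau^\nu$ with $2\nu<r$, then on the same event*

$$\ell(\hat u)\le\varepsilon_K+C\Big[\Big(\frac{\sigma^2z}n+\bar\sigma^2\Big)^\nu+\bar\sigma^{\frac{4b\nu r}{r(2b+1)-2\nu}}+\bar\kappa^{\frac{2b\nu r}{r-2\nu}}\Big],\tag{5.5}$$

*where $C$ depends only on $a,d,L,r,\varrho,\nu$.*

*Proof.* The first claim follows from Theorem 3.1, Lemma 5.1 and a union bound. For the second, take for $N$ the point of the permitted interval closest to $(L^2\varepsilon^{2/r}/\bar\sigma^2)^{1/(2b+1)}$, or the right endpoint if $\bar\sigma=0$. This gives

$$\Theta(\varepsilon)\le C\Big[\frac{\sigma^2z}n+\bar\sigma^2+\bar\sigma^{\frac{4b}{2b+1}}\varepsilon^{\frac2{r(2b+1)}}+\bar\kappa^{2b}\varepsilon^{2/r}\Big].$$

Solving $\varepsilon\le4\varrho(A\Theta(\varepsilon))^\nu$ term by term yields (5.5). ∎

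As an example, let $D$ be bounded in $L^2$ and $\mathcal R=\frac12\|\cdot\|_{L^2}^2$. Suppose that $F$ is Lipschitz from $L^2$ to $H^a$ and satisfies $\|u-v\|_{H^{-a}}\le C\|F(u)-F(v)\|_{L^2}$. If $u^\dagger\in H^s$ with $0<s<a$, then Assumption A holds with $\ell(u)=\frac14\|u-u^\dagger\|_{L^2}^2$ and $\nu=s/(a+s)$ by [10, Example 2.2], and $r=2$.

Take $K=\lceil\log_2n\rceil$ and $z=\log(2Kn)$. For fixed $\sigma$, small $\kappa$ and large $n$, (5.5) gives

$$\|\hat u-u^\dagger\|_{L^2}=O\Big((n^{-1/2}+\kappa)^{s/(s+a+d/2)}\Big)$$

with probability at least $1-1/n$. This is the white noise rate of [10, Corollary 4.3] and [18] at noise level $n^{-1/2}+\kappa$. It is reached without knowing $s$ and without a logarithmic factor. The bounds in [10, Corollaries 5.2 and 6.3] measure the noise by its maximum or its $L^1$ norm, and they do not tend to zero for fixed $\sigma>0$. We do not prove a lower bound for this model.

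## 6. Conclusion and outlook.

Under a variational source condition and a known one-sided bound on the noise functional, nested sublevel sets give the error bound (1.4) for arbitrary losses and arbitrary growth of the noise. The method adapts to the source condition and selects the operator approximation at each scale. Within the abstract framework its bound is sharp in the sense of Theorem 4.1.

Two questions remain. One is whether the thresholds can be estimated from the data in stochastic models, so that the smoothing constants need not be known. The other concerns computation: for nonlinear operators each stage requires global optimization, as does (1.1).
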